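# Many-Vehicle Limits of a Bidirectional Inviscid Cruise Controller: Strong Compactness, the Lipschitz Limits under Vanishing Disturbances, and Non-Uniqueness for the Macroscopic Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the many-vehicle limit of the bidirectional inviscid Adaptive Cruise Control (ACC) model of Karafyllis, Theodosis and Papageorgiou, whose macroscopic counterpart was derived formally. Although the model has no viscosity, the speeds are shown to converge strongly along subsequences, on every bounded time interval, for all initial data with bounded extent and bounded energy per vehicle.

Under a convexity and slope condition on the gain, we determine exactly which Lipschitz flows, with uncongested ends and speeds strictly within the limits, are limits of platoons with uniformly integrable pressures and disturbances that vanish in mean square. They are the flows that satisfy mass conservation and a local Lyapunov inequality. The momentum equation need not hold. Even uniformly small disturbances can hold a smooth jam in place for any given time, if the platoon is large enough.

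Under the same condition and for smooth potentials, the formal macroscopic model has uncountably many global, locally Lipschitz solutions for every uniformly congested, non-equilibrium initial state with two bounded continuous derivatives. Finally, among continuous feedback laws that increase strictly with the net potential force, the formal model describes the Lipschitz limits exactly when the law is affine in that force, as pseudo-relativistic controllers are.

## 1. Introduction

The motion of automated vehicles is set by a feedback law, so the traffic flow that they produce can in principle be designed. This is the program of "artificial traffic fluids" proposed in [1], [2], [3]. A cruise controller is built from a Lyapunov function, a macroscopic model is derived from it, and the properties of the flow are read from that model. The first example is the bidirectional inviscid ACC model of [1], in which a vehicle measures only its own speed and its two spacings. Its macroscopic model was obtained in [1] by a formal calculation and was solved for densities so small that the vehicles do not interact. The program thus depends on a question that was left open: which fluid do the vehicles actually produce?

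Rigorous many-vehicle limits are known for first-order models [4], for the Aw–Rascle–Zhang model and nonlocal variants [5], [6], and for particle systems with viscosity [7]. They rely on maximum principles, total variation bounds or viscous dissipation. The model of [1] is instead a Newtonian chain with nearest-neighbor forces. Without viscosity, such chains typically develop oscillations at the particle scale after a shock and then depart from their formal limit [8], [9]. Moreover, the gain that enforces the speed limits in [1] is a nonlinear function of the density *gradient*, so even uniform convergence of density and speed does not identify the limit equation.

This paper shows that the gain both provides compactness and destroys the momentum equation. We allow actuator disturbances that vanish as the number of vehicles grows, and we prove the following.

- For every controller of [1] and all initial data of bounded extent and energy per vehicle, the speeds converge strongly along a subsequence. If the pressures are uniformly integrable, the limit satisfies a one-parameter family of entropy inequalities. No regularity of the limit is assumed (Theorem 2.1).
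- Suppose that the gain satisfies Assumption (A) below, as the gain used in [1] does. A Lipschitz flow with uncongested ends and speeds strictly within the limits is then such a limit *if and only if* it satisfies the local Lyapunov inequality. Here the disturbances vanish in mean square (Theorem 2.2).
- Under (A), there is also an exact criterion for uniformly vanishing disturbances, when density and speed are $C^1$ and are approximated uniformly (Theorem 2.3). It implies that jams can be frozen, and that no input-to-state stability estimate for the energy per vehicle is uniform in the number of vehicles (Corollary 2.4).
- Among continuous laws that increase strictly with the net potential force, the formal model describes the Lipschitz limits if and only if the law is affine in that force (Theorem 2.5). This singles out the pseudo-relativistic controllers suggested at the end of [1].
- Under (A) and for smooth potentials, the macroscopic model of [1] has global shock-free solutions for uniformly congested data of any size with two bounded continuous derivatives. They converge exponentially to traveling waves, and there are uncountably many unless the initial state is an equilibrium (Theorem 3.2).

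Several of the ideas come from elsewhere. Describing a feedback system by its limits under vanishing perturbations goes back to Hermes [10]. The change of a nonlinearity by a fast signal is the principle of dither [11], although here the signal is a resonant oscillation of the platoon itself. Rate-independent dissipation, which the gain resembles at large forces, is known to regularize wave equations [12]. The convergence of the pressure is proved by a compensated compactness argument [13]. Section 3 uses the Baire category form of convex integration [14], [15], [16].

Non-uniqueness in traffic models was shown in [17] for weak solutions of a multi-dimensional model and in [18] for a scalar law with discontinuous gradient-dependent flux. In the present work the model is one-dimensional, its nonlinearities are $C^1$, and the solutions are Lipschitz.

Section 2 states the results on the many-vehicle limit, and Section 3 those on the macroscopic model. Two examples follow in Section 4. Section 5 contains the proofs, and Section 6 lists what remains open.

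**Notation.**

* $Q=[0,T]\times[0,1]$, where $T>0$. Its points are written $z=(t,y)$, and $\|\cdot\|_q$ is the norm of $L^q(Q)$.
* A family $u_1(t),\dots,u_n(t)$ is identified with the function $u^n$ on $Q$ that equals $u_i(t)$ for $(i-1)/n<y\le i/n$.
* $C_b^2$ denotes the $C^2$ functions that are bounded together with their derivatives up to order two. We write $D^2X=(X_{tt},X_{ty},X_{yy})$.
* $\mathcal K$ and $\mathcal{KL}$ are the usual classes of comparison functions.

## 2. The Many-Vehicle Limit of the Microscopic Model

### *2.1. Description of the model*

Let $0<\bar\rho<\rho_{\max}$, $0<v^*<v_{\max}$ and $\mu>0$. Put $\tau_*=1/\rho_{\max}$, $\bar\tau=1/\bar\rho$, $w_-=-v^*$ and $w_+=v_{\max}-v^*$.

We use the scaling of [1] with total mass one. The potential for $n$ vehicles is then $V(s)=e(ns)$, where $e(\tau)=\Phi(1/\tau)$ and $\Phi$ is the macroscopic potential. The hypotheses of [1] imply

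$$e\in C^2((\tau_*,\infty)),\qquad e=0\text{ on }[\bar\tau,\infty),\qquad e''>0\text{ on }(\tau_*,\bar\tau),\qquad \lim_{\tau\to\tau_*^+}e(\tau)=+\infty, \tag{2.1}$$

and we assume only (2.1). The *pressure* is $p=-e'$, and we write $K=e''$. A state with $\tau<\bar\tau$ is called *congested*. The gain is

$$k(\xi)=\mu+\frac{v_{\max}f(\xi)}{v^*(v_{\max}-v^*)}-\frac{\xi}{v^*},$$

where $f\in C^1(\mathbb R)$ is non-decreasing and $f(\xi)\ge\max(\xi,0)$. Consequently,

$$k(\xi)\ge\mu+\max\left(\frac{\xi}{w_+},\frac{\xi}{w_-}\right)\ge\mu+\frac{|\xi|}{v_{\max}}. \tag{2.2}$$

We number the vehicles from the rear and set $X_i=x_i-v^*t$ and $w_i=v_i-v^*$. For $1\le i\le n-1$, let $\tau_i=n(X_{i+1}-X_i)$ and $p_i=p(\tau_i)$. By convention, $p_0=p_n=0$ and $\tau_n=\bar\tau$. With actuator disturbances $d_i$, the model is

$$\dot X_i=w_i,\qquad \dot w_i=F(\Xi_i,w_i)+d_i,\qquad \Xi_i=n(p_{i-1}-p_i),\qquad i=1,\dots,n, \tag{2.3}$$

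where

$$F(\xi,w)=\xi-k(\xi)w. \tag{2.4}$$

A *motion* is a solution of (2.3) on $[0,T]$, with integrable $d_i$, that satisfies $\tau_i>\tau_*$ and $w_-\le w_i\le w_+$. When $d=0$, every initial state satisfying these constraints generates a motion [1, Theorem 2.1].

Where stated, we also use the following hypothesis. It holds for the function $f$ chosen in [1, (4.2)].

**Assumption (A):** *$f$ is convex and $f'\le1$.*

Under (A), $k$ is convex and $1/w_-\le k'\le 1/w_+$. Hence $F_\xi=1-k'(\xi)w$ lies between two positive constants when $w$ ranges over a compact subset of $(w_-,w_+)$.

### *2.2. Compactness*

For $1/w_-<\beta<1/w_+$ define

$$E_\beta(w)=\int_0^w\frac{u\,du}{1-\beta u},\qquad \alpha_\beta=\inf_{\xi\in\mathbb R}\big(k(\xi)-\beta\xi\big).$$

By (2.2), $\alpha_\beta\ge\mu$. Notice that $E_0(w)=w^2/2$.

**Theorem 2.1:** *Consider a sequence of motions with $n\to\infty$ and*

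$$\max_i|X_i(0)|+\frac1n\sum_{i=1}^n e(\tau_i(0))+\|d^n\|_1\le M. \tag{2.5}$$

*(i) There is a constant $C$, depending only on $M,T,v_{\max}$, such that*

$$\frac1n\sum_{i=1}^{n-j}\int_0^T|w_{i+j}-w_i|\,dt\le C\left(\frac jn\right)^{1/4},\qquad 1\le j<n. \tag{2.6}$$

*Along a subsequence, $X^n\to X$ and $w^n\to w=X_t$ in $L^q(Q)$ for every $q<\infty$. The function $X$ is increasing in $y$. Let $\tau$ denote its almost everywhere derivative in $y$.*

*(ii) Suppose also that $\|d^n\|_1\to0$ and that the pressures $p^n$ are uniformly integrable on $Q$. Then, along a further subsequence, $p^n\to p(\tau)$ in $L^1(\{w\ne0\})$. Moreover, $e(\tau^n)$ converges weakly in $L^1(Q)$ to a function $\bar e$ that equals $e(\tau)$ a.e. on $\{w\neq0\}$. For every $\beta\in(1/w_-,1/w_+)$,*

$$\partial_t\big(E_\beta(w)+\bar e\big)+\partial_y\big(p(\tau)w\big)\le-\frac{\alpha_\beta w^2}{1-\beta w} \tag{2.7}$$

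*in the sense of distributions in the interior of $Q$.*

**Remark:** By (2.6), nearby vehicles have nearly equal speeds on average, although none of them measures the speed of another and the initial speeds are arbitrary. The additional hypothesis on the pressures holds, for instance, when the densities $1/\tau_i$ stay uniformly below $\rho_{\max}$. We do not derive it from (2.5).

### *2.3. The Lipschitz limits*

A *flow* is a function $X\in W^{2,\infty}(Q)$ whose derivatives $w=X_t$ and $\tau=X_y$ satisfy

$$w_-<w<w_+\ \text{ and }\ \tau>\tau_*\ \text{ on }Q,\qquad \tau>\bar\tau\ \text{ for }y\in\{0,1\}.$$

It describes a platoon with uncongested ends, whose density and speed at the position $x=v^*t+X(t,y)$ are the Lipschitz functions $\rho=1/\tau$ and $v=v^*+w$. Mass conservation is the identity $\tau_t=w_y$. We put

$$\Xi=-p(\tau)_y=K(\tau)X_{yy},\qquad R=R[X]=F(\Xi,w)-X_{tt}.$$

The formal momentum equation of [1] states that the *residual* $R$ vanishes. Since

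$$\partial_t\big(w^2/2+e(\tau)\big)+\partial_y\big(p(\tau)w\big)=-k(\Xi)w^2-wR,$$

the condition $wR\ge0$ is the *local Lyapunov inequality*

$$\partial_t\left(\frac{w^2}2+e(\tau)\right)+\partial_y\big(p(\tau)w\big)\le-k(\Xi)w^2. \tag{2.8}$$

A flow is called *attainable* if there are motions, one for each large $n$, such that $\|d^n\|_2\to0$ and $(X^n,w^n,p^n)\to(X,w,p(\tau))$ uniformly.

**Theorem 2.2:** *Suppose that (A) holds. For a flow $X$, the following are equivalent.*

*(i) $X$ is attainable.*

*(ii) $X$ is the $L^1$ limit of the positions in a sequence of motions that satisfy (2.5), have uniformly integrable pressures, and have $\|d^n\|_1\to0$.*

*(iii) Inequality (2.8) holds almost everywhere.*

Disturbances that are small in mean square can be large on small sets. In the congested region, the same limits are produced by disturbances that are small for every vehicle at every time.

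**Theorem 2.3:** *Suppose that (A) holds. For a flow $X\in C^2(Q)$, the following are equivalent.*

*(i) There are motions, one for each large $n$, such that $\|d^n\|_\infty\to0$, $(X^n,w^n)\to(X,w)$ uniformly, and $\max_{i<n}\sup_t|\tau_i(t)-\tau(t,i/n)|\to0$.*

*(ii) Inequality (2.8) holds on $Q$, and $R=0$ wherever $\tau>\bar\tau$.*

*If (ii) holds and $R$ also vanishes where $\tau=\bar\tau$, the motions can be chosen with $X_i(0)=X(0,i/n)$ and $w_i(0)=w(0,i/n)$.*

Let $H_n=\frac1n\sum_i\big(w_i^2/2+e(\tau_i)\big)$ be the Lyapunov function of [1], divided by $n$.

**Corollary 2.4:** *Suppose that (A) holds. Let $X_0\in C^2([0,1])$ satisfy $X_0'>\tau_*$ on $[0,1]$ and $X_0'>\bar\tau$ at both ends. For every $T>0$ there are motions that start from $X_i(0)=X_0(i/n)$, $w_i(0)=0$, have $\|d^n\|_\infty\to0$, and satisfy*

$$\max_i\sup_{t\le T}\big(|w_i(t)|+|\tau_i(t)-\tau_i(0)|\big)\to0.$$

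*Hence there are no $\sigma\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that $H_n(t)\le\sigma(H_n(0),t)+\gamma(\|d^n\|_\infty)$ for all $n$, all horizons and all motions.*

### *2.4. Which controllers produce their formal model*

The notions of motion, residual and attainable flow make sense for any feedback law $F$ in (2.3).

**Theorem 2.5:** *Let $F:\mathbb R\times(w_-,w_+)\to\mathbb R$ be continuous and strictly increasing in its first argument. The following are equivalent.*

*(i) For every $T>0$, the attainable flows are exactly the flows with $R=0$ almost everywhere.*

*(ii) $F(\xi,w)=\gamma(w)\xi-r(w)$ for continuous functions $\gamma>0$ and $r$.*

**Remark:** Suppose that a law as in (ii) extends continuously to $w_\pm$ and respects the speed limits for every $\xi$. Then $\gamma(w_\pm)=0$, which is the pseudo-relativistic structure of [1, Section 7] and [2]. Newtonian and pseudo-relativistic controllers have the same qualitative guarantees for each fixed $n$ [2]. Theorem 2.5 separates them as $n\to\infty$.

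## 3. The Macroscopic Inviscid ACC Model

The formal model of [1] is

$$\rho_t+(\rho v)_x=0,\qquad v_t+vv_x=\Xi-k(\Xi)(v-v^*),\qquad \Xi=-\rho_x\big(2\Phi'(\rho)+\rho\Phi''(\rho)\big), \tag{3.1}$$

with $0<\rho<\rho_{\max}$ and $0\le v\le v_{\max}$. In the coordinates $(t,y)$ it is the equation $R[X]=0$, with $F$ given by (2.4). The next result shows that its own Lipschitz solutions can imitate any bounded additional friction in the congested region.

**Theorem 3.1:** *Suppose that (A) holds. Let $U\subset\mathbb R^2$ be open, and let $X\in C^2(U)$ have bounded second derivatives. Assume that $w_-<X_t<w_+$, that $X_y$ takes values in a compact subset of $(\tau_*,\bar\tau)$, and that $R[X]=\nu X_t$ for a bounded function $\nu\ge0$.*

*Then for every $\delta>0$ there is $\phi\in W^{2,\infty}(\mathbb R^2)$, with $\|\phi\|_{C^1}\le\delta$ and with $\phi$ and $\nabla\phi$ vanishing outside $U$, such that $Y=X+\phi$ satisfies*

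$$R[Y]=0\ \text{ a.e. in }U,\qquad w_-<Y_t<w_+\ \text{ and }\ \tau_*<Y_y<\bar\tau\ \text{ in }U.$$

*If $R[X]\not\equiv0$, there are uncountably many such $\phi$.*

For small densities, [1, Theorem 3.2] gives a solution that converges exponentially to a traveling wave. For congested data of any size we obtain the same behavior, but uniqueness fails.

**Theorem 3.2:** *Suppose that (A) holds and that $e$ is $C^4$ on $(\tau_*,\bar\tau)$. Let $\rho_0,v_0\in C^2_b(\mathbb R)$ satisfy $\bar\rho<\inf\rho_0\le\sup\rho_0<\rho_{\max}$ and $0\le v_0\le v_{\max}$. Let $\delta,\omega>0$ be arbitrary.*

*Then there is a pair $(\rho,v)$, Lipschitz on $[0,T]\times\mathbb R$ for every $T$, that takes these initial values, respects the constraints and satisfies (3.1) almost everywhere. Moreover, for some $\rho_\infty\in C^1(\mathbb R)$ and all $t\ge0$, $x\in\mathbb R$,*

$$|v(t,x)-v^*|\le \exp(-\omega t)\big(\sup|v_0-v^*|+\delta\big),\qquad |\rho(t,x)-\rho_\infty(x-v^*t)|\le\delta \exp(-\omega t). \tag{3.2}$$

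*Unless $\rho_0$ is constant and $v_0\equiv v^*$, there are uncountably many such solutions.*

**Remark:** Setting $t=0$ in (3.2) gives $|\rho_\infty-\rho_0|\le\delta$, so these solutions keep the initial jam forever, up to an error $2\delta$. They have no shocks and satisfy the local energy balance with equality. An energy inequality therefore cannot exclude them.

## 4. Illustrative Examples

Both examples assume (A).

**Example 1:** (Free flow.) Let $\tau_0>\bar\tau$, $w_0\in(w_-,w_+)\setminus\{0\}$ and $\kappa>0$. The flow

$$X=\tau_0y+\kappa^{-1}w_0\big(1-\exp(-\kappa t)\big)$$

has $R=(\kappa-k(0))w$. By Theorem 2.2, it is attainable exactly when $\kappa\ge k(0)$. By Theorem 2.3, uniformly vanishing disturbances with uniformly convergent spacings allow only $\kappa=k(0)$, which is the rate found in [1].

**Example 2:** (A standing jam.) Let $X(t,y)=X_0(y)$ be as in Corollary 2.4, with $\min X_0'<\bar\tau$. Then $\Xi\not\equiv0$, so the formal model predicts that the vehicles start to move relative to one another. For the controller (2.4) this flow is nevertheless attainable. For a pseudo-relativistic controller with $r(0)=0$ we have $R=\gamma(0)\Xi\not\equiv0$, and the flow is not attainable.

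## 5. Proofs of Main Results

We begin with a standard plane-wave construction, which is used twice.

**Lemma 5.1:** *Let $B$ be an open square, $c\in\mathbb R$, $b_-<0<b_+$ and $\delta>0$. There are $\phi\in C_c^\infty(B)$ and $b:B\to[b_-,b_+]$ such that*

$$\|\phi\|_{C^1}<\delta,\qquad |D^2\phi-b\,(c^2,-c,1)|<\delta,$$

*and $b\in\{b_-,b_+\}$ outside a set of measure less than $\delta$.*

**Proof of Lemma 5.1:** Choose a smooth periodic function $Z$ such that $Z''$ takes values in $[b_-,b_+]$ and equals an endpoint on all but a small fraction of the period. Choose $\chi\in C_c^\infty(B;[0,1])$ equal to one outside a set of small measure. For large $j$, take $\phi=j^{-2}\chi Z(j(y-ct))$ and $b=\chi Z''(j(y-ct))$. ◁

**Proof of Theorem 2.1:** Put $J_i=p_iw_{i+1}$ for $1\le i<n$, and $J_0=J_n=0$. Direct calculation gives, for $i=1,\dots,n$,

$$\frac{d}{dt}e(\tau_i)+n(J_i-J_{i-1})=-w_i\Xi_i. \tag{5.1}$$

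Therefore

$$\frac d{dt}\left(\frac{w_i^2}2+e(\tau_i)\right)+n(J_i-J_{i-1})=D_i:=-k(\Xi_i)w_i^2+d_iw_i. \tag{5.2}$$

Summing over $i$, integrating and using (2.5), we get $\|k(\Xi^n)(w^n)^2\|_1+\|D^n\|_1\le C$.

*Step 1: the speeds.* By (2.2), $|\dot w_i|\le2v_{\max}k(\Xi_i)+|d_i|$. Hence

$$\|\partial_t(w^n)^3\|_1\le C. \tag{5.3}$$

Extend $w_i$ as a constant and $X_i$ as an affine function to $[T,T+1]$. Since $|a-b|^3\le4|a^3-b^3|$, inequality (5.3) and Hölder's inequality give $\|w^n(\cdot+h,\cdot)-w^n\|_1\le Ch^{1/3}$ for $0<h\le1$. Averaging over the shift, we obtain

$$\left\|w^n-\frac{X^n(\cdot+h,\cdot)-X^n}{h}\right\|_1\le Ch^{1/3}. \tag{5.4}$$

The vehicles are ordered and their positions are bounded. Thus $\frac1n\sum_i|X_{i+j}-X_i|\le Cj/n$ on $[0,T+1]$. The left side of (2.6) is therefore at most $Ch^{1/3}+Cj/(nh)$, and the choice $h=(j/n)^{3/4}$ gives (2.6).

The functions $X^n$ are bounded, monotone in $y$ and uniformly Lipschitz in $t$. By Helly's theorem at rational times, a subsequence converges pointwise. For each $h$, the difference quotient in (5.4) then converges in $L^1$. Hence $w^n$ is a Cauchy sequence in $L^1$. It is also bounded, and (i) follows.

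*Step 2: the pressures.* We have $e(s)\le\bar\tau p(s)$ and $sp(s)\le\bar\tau p(s)$. After passing to a subsequence, $p^n$, $e(\tau^n)$ and $p^n\tau^n$ therefore converge weakly in $L^1$ to functions $\bar p$, $\bar e$ and $\overline{p\tau}$. We may also assume that $|D^n|$ converges weakly to a finite measure $\mathsf m$.

The sequence $\tau^n$ is bounded in $L^1$. By the fundamental theorem on Young measures [19], we may assume that it generates probability measures $\lambda_z$ that represent the three weak limits. They are carried by $(\tau_*,\infty)$, because $p^n$ is bounded in $L^1$ and $p$ blows up at $\tau_*$. Moreover, $\tau^n$ converges in distributions to the measure $\partial_yX$, whose absolutely continuous part is $\tau$. Lower semicontinuity gives

$$\int s\,d\lambda_z(s)\le\tau(z)\quad\text{for a.e. }z. \tag{5.5}$$

The function $X$ is Lipschitz in $t$ and monotone in $y$, so it is differentiable a.e. by Stepanov's theorem. Let $z_0$ be an interior point of differentiability, and let $B_r$ be the closed square with center $z_0$ and side $2r$. Assume also that $\mathsf m(B_r)=O(r^2)$ and that $z_0$ is a Lebesgue point of $w,\bar e,\bar p,\overline{p\tau}$. Almost every point has these properties.

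Let $\ell$ be the affine function tangent to $X$ at $z_0$. Pointwise convergence on arbitrarily fine finite grids, together with monotonicity in $y$ and the Lipschitz bound in $t$, gives

$$\limsup_{n\to\infty}\sup_{B_r}|X^n-\ell|\le\sup_{B_r}|X-\ell|=o(r).$$

Let $\varphi_r(z)=\varphi((z-z_0)/r)$, where $\varphi\in C_c^\infty((-1,1)^2)$ has integral one. Multiply (5.2) by $n^{-1}\varphi_r(t,i/n)\big(X_i-\ell(t,i/n)\big)$, then sum and integrate by parts. Both $w^n$ and its shift by one vehicle are bounded and converge to $w$ in measure. Their products with weakly convergent sequences in $L^1$ therefore pass to the limit, and we obtain

$$\left|\int\varphi_r\left[\Big(\frac{w^2}2+\bar e\Big)\big(w-w(z_0)\big)+w\big(\overline{p\tau}-\bar p\,\tau(z_0)\big)\right]dz\right|\le o(r)\left(\frac1r\int_{B_r}(1+\bar e+\bar p)\,dz+\mathsf m(B_r)\right).$$

The right side is $o(r^2)$. Dividing by $r^2$ and letting $r\to0$ shows that $w(\overline{p\tau}-\bar p\tau)=0$ at $z_0$. Thus, a.e. on $\{w\ne0\}$, inequality (5.5) gives

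$$\int\big(p(s)-p(\tau)\big)(s-\tau)\,d\lambda_z(s)=p(\tau)\left(\tau-\int s\,d\lambda_z(s)\right)\ge0.$$

The integrand on the left is non-positive. Hence $p(s)=p(\tau)$ for $\lambda_z$-a.e. $s$, and then $e(s)=e(\tau)$ by (2.1). It follows that $p^n\to p(\tau)$ and $e(\tau^n)\to e(\tau)$ in measure on $\{w\neq0\}$. Uniform integrability gives convergence in $L^1$ there. In particular, $\bar pw=p(\tau)w$ a.e. on $Q$.

*Step 3: the inequalities.* Since $k(\xi)\ge\alpha_\beta+\beta\xi$, we have

$$w_i\dot w_i\le(1-\beta w_i)w_i\Xi_i-\alpha_\beta w_i^2+d_iw_i.$$

The factor $1-\beta w$ has a positive lower bound on $[w_-,w_+]$. Dividing by it and adding (5.1), we get

$$\frac d{dt}\big(E_\beta(w_i)+e(\tau_i)\big)+n(J_i-J_{i-1})\le\frac{-\alpha_\beta w_i^2+d_iw_i}{1-\beta w_i}.$$

Passing to the limit against a non-negative test function gives (2.7). ◁

We next prepare the proofs of Theorems 2.2 and 2.5. Let $F$ be any continuous law on $\mathbb R\times(w_-,w_+)$ that is non-decreasing in $\xi$. The heights at $\xi$ of the chords of $F(\cdot,w)$ form the set

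$$\Gamma(\xi,w)=\left\{\frac{(\xi_+-\xi)F(\xi_-,w)+(\xi-\xi_-)F(\xi_+,w)}{\xi_+-\xi_-}:\ \xi_-<\xi<\xi_+\right\}.$$

This is an interval whose closure contains $F(\xi,w)$. The function $\Delta(a,\xi,w)=\operatorname{dist}(a,\Gamma(\xi,w))$ is an infimum of continuous functions, indexed by the offsets $\xi_\pm-\xi$. Hence it is upper semicontinuous. For a flow $X$, put

$$I(X)=\|\Delta(X_{tt},\Xi,w)\|_2.$$

Notice that $\Delta(X_{tt},\Xi,w)\le|R|$. By Fatou's lemma, $I$ is upper semicontinuous when $w$ converges uniformly and $X_{tt},\Xi$ converge boundedly almost everywhere.

**Lemma 5.2:** *If a flow $X$ is the limit in $C^1(Q)$ of flows $X^{(j)}$ with $I(X^{(j)})\to0$, then $X$ is attainable.*

**Proof of Lemma 5.2:** Let $Y$ be a smooth flow. For large $n$, the functions $X_i(t)=Y(t,i/n)$ form a motion. Its positions, speeds and pressures converge uniformly to those of $Y$, and $d^n\to-R[Y]$ uniformly. By a diagonal argument, it suffices to prove the following claim.

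*Claim: For every flow $X$ and every $\delta>0$, there is a smooth flow $Y$ such that $(Y,Y_t,p(Y_y))$ is uniformly within $\delta$ of $(X,X_t,p(X_y))$ and $\|R[Y]\|_2<I(X)+\delta$.*

Extend $X$ to $W^{2,\infty}(\mathbb R^2)$ and mollify it. By upper semicontinuity of $I$, we may assume that $X$ is smooth. Fix $C_0>\sup|R|$.

We first gather the uncongested vehicles into slightly congested groups. Let $\zeta$ be a smooth function with values in $[0,1]$ and compact support in $\{\tau>\bar\tau\}\cap\operatorname{int}Q$, equal to one on this set except on a part of small measure. Let $\pi\ge0$ be smooth and 1-periodic, with mean one, and zero outside a small fraction of the period. For an integer $j$, define

$$\tilde X(t,y)=X(t,y)+\int_0^y\zeta(t,s)\big(\tau(t,s)-\bar\tau\big)\big(\pi(js)-1\big)\,ds.$$

As $j\to\infty$, the functions $\tilde X,\tilde X_t,\tilde X_{tt}$ converge uniformly to $X,X_t,X_{tt}$. Moreover,

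$$\tilde X_y-\bar\tau=(\tau-\bar\tau)\big(1-\zeta+\zeta\,\pi(jy)\big).$$

Hence the pressure and $\Xi$ are unchanged, while the set $\{\tilde X_y>\bar\tau\}$ has small measure. Fix a large $j$, and then replace $X$ by $\tilde X-\eta y$ with $\eta>0$ sufficiently small. The new flow still has $|R|<C_0$, and $I$ has increased by an arbitrarily small amount. The set $\{\tau\ge\bar\tau\}$ now has arbitrarily small measure.

Next we add waves. By upper semicontinuity, there is a continuous function $\Delta^*>\Delta(X_{tt},\Xi,w)$ on $Q$ with $\|\Delta^*\|_2$ arbitrarily close to $I(X)$. At an interior congested point $z_0$, choose a chord with endpoints $\xi_\pm$, slope $s\ge0$ and height $\bar F$ such that $|\bar F-X_{tt}(z_0)|<\Delta^*(z_0)$. Put $c=\sqrt{Ks}$ and $b_\pm=(\xi_\pm-\Xi)/K$, with $K$ and $\Xi$ evaluated at $z_0$. The two continuous functions

$$F\big(K(\tau)(X_{yy}+b_\pm),w\big)-X_{tt}-c^2b_\pm$$

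equal $\bar F-X_{tt}(z_0)$ at $z_0$. Their absolute values are therefore less than $\Delta^*$ on every sufficiently small closed square centered at $z_0$.

By Vitali's covering theorem, finitely many disjoint squares of this kind cover the congested set up to arbitrarily small measure. On each square, add the function of Lemma 5.1 with a sufficiently small tolerance. The resulting flow $Y$ is arbitrarily close to $X$ in $C^1$.

On the squares, $|R[Y]|<\Delta^*$ outside a set whose measure tends to zero with the tolerance, and $R[Y]$ is bounded independently of the tolerance. The rest of $Q$ has small measure, and there $|R[Y]|<C_0$. This proves the claim. ◁

**Proof of Theorem 2.2:** Clearly (i) implies (ii).

Suppose that (ii) holds. On the open set $\{w\ne0\}$, Theorem 2.1 gives (2.7) with $\bar e=e(\tau)$. By the chain rule, this is

$$w(w_t-\Xi)+(\alpha_\beta+\beta\Xi)w^2\le0\quad\text{a.e.} \tag{5.6}$$

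The function $\beta\mapsto\alpha_\beta$ is concave and hence continuous. Thus (5.6) holds for all $\beta$ outside a single null set.

For $0<\theta<1$, the number $\beta=\theta k'(\xi)$ lies in $(1/w_-,1/w_+)$. Since $k$ is positive and convex, $k(\xi')\ge\theta k(\xi)+\beta(\xi'-\xi)$ for all $\xi'$. Hence $\alpha_\beta+\beta\xi\ge\theta k(\xi)$. Letting $\theta\to1$ in (5.6), we get $wR\ge0$, which is (iii).

Suppose that (iii) holds. We first observe that, for any flow,

$$wR>0\ \text{ at a point}\quad\Longrightarrow\quad\Delta(X_{tt},\Xi,w)=0\ \text{ at that point}. \tag{5.7}$$

Indeed, $X_{tt}=\Xi-\kappa w$, where $\kappa=k(\Xi)+R/w>k(\Xi)$. By (2.2), there are $\xi_-<\Xi<\xi_+$ with $k(\xi_\pm)=\kappa$. The corresponding chord has height $\Xi-\kappa w$.

Choose a smooth function $\psi$ such that $\psi R>0$ on $\{R\ne0\}$, except on a set of measure less than $\varepsilon$. For small $\eta>0$, the function $X^\eta=X+\eta\int_0^t\psi\,ds$ is a flow, and $R[X^\eta]\to R$ in $L^\infty$ as $\eta\to0$.

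At a.e. point where $\psi R>0$, we have $X^\eta_tR=wR+\eta\psi R>0$. Hence (5.7) applies to $X^\eta$ at that point for all small $\eta$. Where $R=0$, we have $\Delta\le|R[X^\eta]|\to0$. Consequently

$$\limsup_{\eta\to0}I(X^\eta)\le\|R\|_\infty\sqrt\varepsilon .$$

Lemma 5.2 gives (i). ◁

**Proof of Theorem 2.3:** If (i) holds, then $X$ is attainable, and Theorem 2.2 gives (2.8). Near a point where $\tau>\bar\tau$, we have $\Xi_i=0$ for large $n$, so $\dot w_i=-k(0)w_i+d_i$. In the limit, $R=0$ there.

Conversely, suppose that (ii) holds, and fix $\delta>0$. For all large $n$ we construct a motion with $\|d^n\|_\infty\le7\delta$ whose positions, speeds and spacings are within $2\delta$ of those of $X$. A diagonal argument then gives (i).

*Step 1: reduction to a bounded additional friction.* Choose a smooth $\psi$ with $|\psi-R|<\delta$ on $Q$, and put

$$Y=X-\eta'y+\eta\int_0^t\big(1-\exp(-s/\eta)\big)\psi(s,y)\,ds.$$

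We take $\eta'=0$ if $R$ vanishes on $\{\tau=\bar\tau\}$, and $\eta'=\sqrt\eta$ otherwise. For small $\eta$, the function $Y$ is a $C^2$ flow within $\delta$ of $X$ in $C^1$. It satisfies $Y_y<\bar\tau$ on the compact set $\{|R|\ge\delta\}$, and

$$\big|R[Y]-\big(1-\exp(-t/\eta)\big)R\big|<2\delta\quad\text{on }Q.$$

Let $S=\{|R[Y]|\ge3\delta\}$. On $S$ we have $t>0$ and $|R|>\delta$, and the numbers $R$, $R[Y]$, $\psi$ have the same sign. Since $wR\ge0$, it follows that $Y_tR[Y]>0$ on $S$.

From now on, $w,\tau,\Xi$ and $K=K(\tau)$ refer to $Y$. Define $\nu=(|R[Y]|-3\delta)/|w|$ on $S$, and $\nu=0$ elsewhere. Then $\nu$ is continuous and non-negative, $K$ has a positive lower bound on $S$, and

$$|R[Y]-\nu w|\le3\delta\quad\text{on }Q. \tag{5.8}$$

*Step 2: a fast oscillation that produces the friction $\nu$.* For $z\in S$, put

$$G(u)=2K\big(F(\Xi+u,w)-F(\Xi-u,w)\big),\qquad N(u)=\frac{k(\Xi+u)+k(\Xi-u)}2-k(\Xi).$$

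Then

$$F(\Xi\pm u,w)=F(\Xi,w)-wN(u)\pm\frac{G(u)}{4K}. \tag{5.9}$$

The function $G$ is odd, and $N(0)=0$. By (A) and (2.2), we have $c\le G'\le C$ and $N(u)\ge c|u|-C$. In this step, the positive constants $c,C$ are independent of $z\in S$ and of the parameters $A,A_0,\varepsilon$ below.

We claim that there is a function $u(z,\theta)$ on $Q\times\mathbb R$ with the following properties. It is even and periodic in $\theta$, with a period independent of $z$. The functions $u,u_\theta,u_{\theta\theta}$ are continuous. It vanishes near $\theta=0$ and wherever $\nu(z)=0$. Finally, on $S$,

$$|u_{\theta\theta}+G(u)|\le4K\delta,\qquad |\langle N(u)\rangle-\nu|\le\delta/v_{\max}, \tag{5.10}$$

where $\langle\cdot\rangle$ is the mean over a period.

To construct it, take $A\ge0$ and $0<\varepsilon\le1$. Solve

$$U''+\varepsilon U'+G(U)=0,\qquad U(0)=A,\quad U'(0)=0$$

for $\theta\ge0$, and extend $U$ evenly to a $C^2$ function. The energy $\mathcal E=U'^2/2+\int_0^UG$ satisfies $\mathcal E'=-\varepsilon U'^2$ for $\theta\geq 0$, so $|U|\le A$. The quantity $\mathcal E+\varepsilon UU'/2+\varepsilon^2U^2/4$ is comparable to $U^2+U'^2$, and its derivative is $-\varepsilon(U'^2+UG(U))/2$. Hence

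$$|U|+|U'|\le CA\exp(-c\varepsilon|\theta|).$$

Multiplying the equation by $U$ and integrating gives

$$\int_0^\infty UG(U)\,d\theta\ge\int_0^\infty U'^2\,d\theta=\frac{\mathcal E(0)}\varepsilon\ge \frac{cA^2}\varepsilon.$$

Since $UG(U)\le CA|U|$, we get $\int_0^\infty|U|\,d\theta\ge cA/\varepsilon$.

Let $A_0\ge1$ and $P=\sqrt{A_0}/\varepsilon$. Fix $\chi\in C_c^\infty((-2,2);[0,1])$ equal to one on $[-1,1]$. The *pulse of amplitude* $A\in[0,A_0]$ is the function $\tilde U=\chi(\theta/P)U$ on $[-2P,2P]$. It satisfies

$$|\tilde U''+G(\tilde U)|\le C\varepsilon A_0+CA_0\exp(-c\sqrt{A_0}).$$

Let $\bar N(z)$ be the mean of $N(\tilde U)$ over $[-2P,2P]$ when $A=A_0$. The preceding bounds give $\bar N\ge c\sqrt{A_0}-C$. Choose $A_0$ large and then $\varepsilon$ small, so that $\bar N>\max\nu$ on $S$ and every pulse satisfies the first inequality in (5.10).

Now place $m$ pulses side by side on $[0,4Pm]$, with amplitudes

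$$A_j=A_0\min\big(1,\max(0,\,m\nu/\bar N-j+1)\big),\qquad j=1,\dots,m.$$

Extend the result evenly and with period $8Pm$, and set $u=0$ for $z\notin S$. Continuous dependence on $z$ and $A$ gives the required continuity. Exactly $\lfloor m\nu/\bar N\rfloor$ pulses have full amplitude, and at most one other is non-zero. Hence $\langle N(u)\rangle\to\nu$ uniformly on $S$ as $m\to\infty$. This proves the claim.

*Step 3: the vehicles.* For $z\in S$, put $a=-u/(4K)$ and define $b$ by

$$b_{\theta\theta}=-w\big(N(u)-\langle N(u)\rangle\big),\qquad b=b_\theta=0\ \text{ at }\theta=0.$$

Set $a=b=0$ for $z\notin S$. The function $b_{\theta\theta}$ is even and periodic with mean zero, so $b$ is periodic. By (5.9), on $S$ we have

$$Y_{tt}\pm a_{\theta\theta}+b_{\theta\theta}-F(\Xi\mp4Ka,w)=w\langle N(u)\rangle-R[Y]\mp\frac{u_{\theta\theta}+G(u)}{4K}.$$

By (5.8) and (5.10), the left side has absolute value at most $5\delta$. Off $S$ it equals $-R[Y]$, so the same bound holds.

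Extend $a,b$ beyond $Q$ by nearest-point projection and mollify them in $z$ only. On a sufficiently small mollification scale the bound becomes $6\delta$, and $a,b$ still vanish near $y=0,1$. They are now $C^2_b$ functions, and $a,b,a_\theta,b_\theta$ still vanish at $\theta=0$. Define

$$X_i(t)=Y(t,i/n)+n^{-2}\big((-1)^ia+b\big)(t,i/n,nt).$$

Uniformly in $i$ and $t$, we have $w_i=w+O(1/n)$, and $\tau_i=\tau+O(1/n)$ for $i<n$. Also,

$$\dot w_i=Y_{tt}+(-1)^ia_{\theta\theta}+b_{\theta\theta}+O(1/n).$$

For $1<i<n$,

$$n(\tau_i-\tau_{i-1})=Y_{yy}-4(-1)^ia+o(1).$$

The mean value theorem then gives $\Xi_i=\Xi-4K(-1)^ia+o(1)$. This also holds for $i=1,n$, where both sides vanish. Hence, for large $n$, the $X_i$ form a motion with $\|d^n\|_\infty\le7\delta$. If $\eta'=0$, its initial values are exactly $X(0,i/n)$ and $X_t(0,i/n)$. ◁

**Proof of Corollary 2.4:** The flow $X(t,y)=X_0(y)$ has $w=0$ and $R=\Xi$, which vanishes where $\tau\ge\bar\tau$. Theorem 2.3 gives the motions.

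Choose $X_0$ such that $H=\int_0^1e(X_0')\,dy>0$. Both $H_n(0)$ and $H_n(T)$ tend to $H$. The stated estimate would give $H\le\sigma(H,T)$ for every $T$, which is impossible. ◁

**Proof of Theorem 2.5:** Suppose that (ii) holds. A flow with $R=0$ has $I=0$, so it is attainable by Lemma 5.2. Conversely, let $X$ be attainable, and let $m$ be a primitive of $1/\gamma$. The approximating motions satisfy

$$\frac d{dt}m(w_i)+n(p_i-p_{i-1})=\frac{d_i-r(w_i)}{\gamma(w_i)}.$$

For large $n$, their speeds lie in a fixed compact subset of $(w_-,w_+)$. In the limit, $m(w)_t+p(\tau)_y=-r(w)/\gamma(w)$ in distributions. Hence $R=0$ almost everywhere.

Now suppose that (ii) fails, so that $F(\cdot,w_0)$ is not affine for some $w_0$. Then $\Gamma(\xi,w_0)$ has non-empty interior for every $\xi$. Otherwise every chord over $\xi$ would pass through $(\xi,F(\xi,w_0))$, and $F(\cdot,w_0)$ would be affine.

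The set $\mathcal O=\{(a,\xi,w):a\in\operatorname{int}\Gamma(\xi,w)\}$ is open, because lying strictly between the heights of two chords is an open condition. Take any smooth $X_0$ as in Corollary 2.4, and let $\Xi_0=K(X_0')X_0''$. The sections of $\mathcal O$ in the variable $a$ are intervals. A partition of unity therefore gives a smooth function $a$ with

$$(a(y),\Xi_0(y),w_0)\in\mathcal O\quad\text{for all }y\in[0,1].$$

After adding a small constant, we may assume that $a(1/2)\ne F(\Xi_0(1/2),w_0)$. For small $T$, the function $X=X_0+w_0t+at^2/2$ is a flow with $I(X)=0$, and its continuous residual is not identically zero. It is attainable by Lemma 5.2, so (i) fails. ◁

**Proof of Theorem 3.1:** Let $U'=\{R[X]\ne0\}$, which is open. Wherever $w\ne0$, put $\kappa=(\Xi-X_{tt})/w$, so that $R=(\kappa-k(\Xi))w$. There are a constant $M$ and an open interval $\mathcal J$, with closure in $(\tau_*,\bar\tau)$, such that on $U'$

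$$\tau\in\mathcal J,\qquad w\in(w_-,w_+)\setminus\{0\},\qquad k(\Xi)<\kappa<M,\qquad |X_{ty}+\sqrt{K}X_{yy}|<M. \tag{5.11}$$

These conditions define an open set of values of $(\nabla X,D^2X)$. The set is bounded: (2.2) bounds $\Xi$ and hence $X_{yy}$, and (5.11) then bounds $X_{tt}$ and $X_{ty}$.

Fix an open square $B$ with $\bar B\subset U'$. Take $\delta_B\le\delta$ so small that perturbations of $C^1$ norm at most $\delta_B$ preserve the first two conditions in (5.11) on $\bar B$. Let $\mathcal S$ be the set of all $\phi\in C_c^\infty(B)$ such that $\|\phi\|_{C^1}<\delta_B$ and $X+\phi$ satisfies (5.11) on $\bar B$. It contains $0$.

*Claim: Every $\phi\in\mathcal S$ is a $C^1$ limit of functions $\phi_j\in\mathcal S$ with $R[X+\phi_j]\to0$ in $L^1(B)$.*

To prove it, let $K,\Xi,\kappa$ refer to $X+\phi$, and take $0<\varepsilon<\min_{\bar B}(\kappa-k(\Xi))$. Adding $b\,(K,-\sqrt K,1)$ to the second derivatives replaces $\Xi$ by $\Xi+Kb$. It changes neither $\kappa$ nor the last quantity in (5.11).

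At each point of $\bar B$, the condition $k(\Xi+Kb)\le\kappa-\varepsilon$ defines an interval $[b_-,b_+]$ with $b_-<0<b_+$, and equality holds at its ends. As the point ranges over $\bar B$ and $b$ ranges over this interval, the resulting first and second derivatives form a compact subset of the open set (5.11).

Divide $B$ into small equal squares. On each, apply Lemma 5.1 with $c=\sqrt K$ and $b_\pm$ evaluated at its center, and add the resulting functions to $\phi$. By uniform continuity, a sufficiently fine division and a sufficiently small tolerance give an element of $\mathcal S$ arbitrarily close to $\phi$ in $C^1$. For this element, $\kappa-k(\Xi)<2\varepsilon$ outside a set of measure $\varepsilon$. Its residual therefore has $L^1$ norm at most $v_{\max}(2|B|+M)\varepsilon$. This proves the claim.

The closure $\bar{\mathcal S}$ in $C^1(\mathbb R^2)$ is a complete metric space and is bounded in $W^{2,\infty}$. The map $\phi\mapsto D^2\phi$ from $\bar{\mathcal S}$ to $L^2$ is the pointwise limit of its mollifications, which are continuous maps. By Baire's theorem, it has a point of continuity $\phi_B$.

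By the claim, there are $\phi_j\in\mathcal S$ that converge to $\phi_B$ in $C^1$ and whose residuals tend to zero. Their second derivatives converge in $L^2$. Hence $R[X+\phi_B]=0$ a.e. on $B$. In particular $\phi_B\neq0$, and repeating the argument with a smaller $\delta_B$ gives a second, different choice of $\phi_B$.

If $U'$ is empty, take $\phi=0$. Otherwise, cover $U'$ up to a null set by an infinite sequence of disjoint squares $B$ as above, with $\delta_B\to0$, and put $\phi=\sum_B\phi_B$. The series converges in $C^1$, and its partial sums are bounded in $W^{2,\infty}$. Outside the squares $\nabla\phi=0$, so $D^2\phi=0$ a.e. there. Thus $\phi$ has all the required properties. The two choices on each square give uncountably many such functions. ◁

The last proof uses the isentropic Euler equations with strong linear friction. That friction can prevent shocks is classical [20]. We prove the form that we need.

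**Lemma 5.3:** *Let $e$ be $C^4$ on $(\tau_*,\bar\tau)$. Let $\tau_0,w_0\in C^2_b(\mathbb R)$, where $\tau_0$ takes values in a compact subset of $(\tau_*,\bar\tau)$. For all large constants $\kappa$, the system*

$$\tau_t=w_y,\qquad w_t+p(\tau)_y=-\kappa w$$

*has a $C_b^2$ solution on $[0,1]\times\mathbb R$ with these initial values. With $C$ independent of $\kappa$, it satisfies*

$$|\Xi|\le C,\qquad |w-\exp(-\kappa t)w_0|+|\tau-\tau_0|\le C\kappa^{-1},\qquad|\tau_y-\tau_0'|\le C\kappa^{-1/2}. \tag{5.12}$$

**Proof of Lemma 5.3:** Let $c=\sqrt K$ and $h'=c$. The Riemann invariants $r^\pm=w\mp h(\tau)$ satisfy

$$r^\pm_t\pm c\,r^\pm_y=-\frac\kappa2(r^++r^-).$$

We use the classical local theory of such diagonal hyperbolic systems [21]. A $C^2_b$ solution exists for a short time. It continues as long as its $C_b^2$ norm stays bounded and $\tau$ stays in a compact subset of $(\tau_*,\bar\tau)$.

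Fix a compact interval in $(\tau_*,\bar\tau)$ whose interior contains the closure of the range of $\tau_0$. Consider an interval $[0,t_1]\subset[0,1]$ on which $\tau$ stays in it and $|\tau_y|\le\sup|\tau_0'|+1$. Put $N_j(t)=\max_\pm\sup_y|\partial_y^jr^\pm|$. Differentiating in $y$ and integrating along characteristics gives

$$\exp(\kappa t/2)N_1(t)\le N_1(0)+\int_0^t\exp(\kappa s/2)\left(\frac\kappa2+C\right)N_1(s)\,ds.$$

By Gronwall's lemma, $N_1(t)\le N_1(0)\exp(Ct)$.

After two differentiations, the additional terms are $\mp(2c_yr^\pm_{yy}+c_{yy}r^\pm_y)$. They are bounded by $C(1+N_2)$. Hence $1+N_2$ satisfies an integral inequality of the same form, and $N_2\le C$. It follows that $|\Xi|+|\Xi_y|+|\tau_{yy}|\le C$, independently of $\kappa$.

The equation $w_t+\kappa w=\Xi$ now gives

$$|w-\exp(-\kappa t)w_0|+|w_y-\exp(-\kappa t)w_0'|\le C/\kappa.$$

Integrating $\tau_t=w_y$ gives $|\tau-\tau_0|\le C/\kappa$. Interpolation with the bound on $\tau_{yy}$ gives the last estimate in (5.12). For large $\kappa$, these estimates strictly improve the assumptions made on $[0,t_1]$. The solution and the estimates therefore extend to $[0,1]$. ◁

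**Proof of Theorem 3.2:** Define $X_0$ by $\int_0^{X_0(y)}\rho_0\,dx=y$. Then $\tau_0=X_0'$ and $w_0=v_0(X_0)-v^*$ satisfy the hypotheses of Lemma 5.3. Let $\varepsilon>0$ be small, and put $\varepsilon_j=\varepsilon2^{-j}\exp(-\omega(j+1))$.

Apply Lemma 5.3 successively on the intervals $[j,j+1]$, $j=0,1,\dots$, with large constants $\kappa_j\ge\omega$. Put $X=X_0+\int_0^tw\,ds$. By (5.12), each $\kappa_j$ can be chosen so that, on the corresponding strip, $\kappa_j>k(\Xi)$, $w_-<\Xi/\kappa_j<w_+$, and

$$\sup_y|w(t,\cdot)|\le\exp(-\omega(t-j))\sup_y|w(j,\cdot)|+\varepsilon_j,\qquad\|X(t,\cdot)-X(j,\cdot)\|_{C_b^2}\le\varepsilon_j.$$

The equation $w_t=\kappa_j(\Xi/\kappa_j-w)$ shows that $w_-<w<w_+$ for $t>0$. Summing the estimates gives a function $X_\infty$ such that

$$\sup_y|w(t,\cdot)|\le\exp(-\omega t)\big(\sup|w_0|+2\varepsilon\big),\qquad\|X(t,\cdot)-X_\infty\|_{C_b^2}\le3\varepsilon\exp(-\omega t). \tag{5.13}$$

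On the strip $(j,j+1)\times\mathbb R$ we have $R[X]=(\kappa_j-k(\Xi))w$. Apply Theorem 3.1 on each strip with tolerance $\varepsilon_j$. The perturbations and their gradients vanish at integer times. We obtain a $C^1$ function $Y$ with the same initial values as $X$, with bounded second derivatives on bounded time intervals, and with $R[Y]=0$ almost everywhere.

The map $(t,y)\mapsto(t,v^*t+Y(t,y))$ is a bi-Lipschitz change of variables. Hence the formulas

$$\rho(t,v^*t+Y)=1/Y_y,\qquad v(t,v^*t+Y)=v^*+Y_t$$

define a solution of (3.1) with the required regularity, initial values and constraints.

Define $\rho_\infty$ by $\rho_\infty(X_\infty)=1/X_\infty'$. By (5.13), this is a $C^1$ function whose derivative is bounded uniformly for small $\varepsilon$. At $x=v^*t+Y(t,y)$ we therefore have

$$|\rho(t,x)-\rho_\infty(x-v^*t)|\le\left|\frac1{Y_y}-\frac1{X_\infty'}\right|+C|Y-X_\infty|\le C\varepsilon\exp(-\omega t).$$

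Together with (5.13), this gives (3.2) when $\varepsilon$ is small enough.

Finally, if $w\equiv0$ on the first strip, then $\Xi\equiv0$ there, so $\rho_0$ is constant and $v_0\equiv v^*$. In every other case $R[X]\not\equiv0$, and Theorem 3.1 gives uncountably many functions $Y$. They define different solutions, because a Lipschitz speed field determines its trajectories. ◁

## 6. Conclusions

The gain of the bidirectional inviscid controller was introduced to enforce the speed limits, but it also governs the many-vehicle limit. Its linear growth gives strong convergence of the speeds without viscosity. Its nonlinearity turns oscillations that are invisible in density and speed into macroscopic friction. Under (A), the attainable Lipschitz flows are exactly the solutions of the local Lyapunov inequality. Within the class of laws in Theorem 2.5, a designer who wants the formal model to survive vanishing disturbances must use a law that is affine in the potential force.

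Three questions remain open. We do not know when uniform integrability of the pressures follows from the initial data alone. We have not determined which discontinuous solutions of (2.7) are limits of platoons. Finally, the disturbances constructed here are worst-case signals, and the results do not identify the limit selected by undisturbed vehicles or by random noise.

## References

[1] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Stability Analysis of Nonlinear Inviscid Microscopic and Macroscopic Traffic Flow Models of Bidirectional Cruise-Controlled Vehicles", arXiv:2109.09622.

[2] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Constructing Artificial Traffic Fluids by Designing Cruise Controllers", arXiv:2203.02788.

[3] I. Karafyllis, D. Theodosis, M. Papageorgiou and M. Krstic, "From Road Congestion to Vehicle-Control Enabled Artificial Traffic Fluids", arXiv:2405.05558.

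[4] M. Di Francesco and M. D. Rosini, "Rigorous Derivation of Nonlinear Scalar Conservation Laws from Follow-the-Leader Type Models via Many Particle Limit", *Arch. Ration. Mech. Anal.*, 217, 2015.

[5] M. Di Francesco, S. Fagioli and M. D. Rosini, "Many Particle Approximation of the Aw–Rascle–Zhang Second Order Model for Vehicular Traffic", *Math. Biosci. Eng.*, 14, 2017.

[6] F. Cao, X. Gong, M. Herty and J. Sheng, "Many-Particle Limit of a Second-Order Nonlocal Car-Following Model", arXiv:2612.07260.

[7] I. Karafyllis and M. Papageorgiou, "A Particle Method for 1-D Compressible Fluid Flow", *Stud. Appl. Math.*, 151, 2023.

[8] T. Y. Hou and P. D. Lax, "Dispersive Approximations in Fluid Dynamics", *Comm. Pure Appl. Math.*, 44, 1991.

[9] X. Blanc and M. Josien, "From the Newton Equation to the Wave Equation: the Case of Shock Waves", arXiv:1605.00974.

[10] H. Hermes, "Discontinuous Vector Fields and Feedback Control", in *Differential Equations and Dynamical Systems*, Academic Press, 1967.

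[11] G. Zames and N. A. Shneydor, "Dither in Nonlinear Systems", *IEEE Trans. Automat. Control*, 21, 1976.

[12] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, 1996.

[13] L. Tartar, "Compensated Compactness and Applications to Partial Differential Equations", in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*, Pitman, 1979.

[14] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, 1999.

[15] B. Kirchheim, *Rigidity and Geometry of Microstructures*, Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, 2003.

[16] C. De Lellis and L. Székelyhidi Jr., "The Euler Equations as a Differential Inclusion", *Ann. of Math.*, 170, 2009.

[17] N. Chaudhuri, E. Feireisl and E. Zatorska, "Nonuniqueness of Weak Solutions to the Dissipative Aw–Rascle Model", arXiv:2208.02547.

[18] D. Amadori, A. Bressan and W. Shen, "Conservation Laws with Discontinuous Gradient-Dependent Flux: the Unstable Case", arXiv:2411.13444.

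[19] J. M. Ball, "A Version of the Fundamental Theorem for Young Measures", in *PDEs and Continuum Models of Phase Transitions*, Springer, 1989.

[20] T. Nishida, *Nonlinear Hyperbolic Equations and Related Topics in Fluid Dynamics*, Publications Mathématiques d'Orsay, 1978.

[21] T.-T. Li and W.-C. Yu, *Boundary Value Problems for Quasilinear Hyperbolic Systems*, Duke University Mathematics Series V, 1985.
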